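\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\KSD}{\operatorname{KSD}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Av}{\operatorname*{Av}}

\title{The Hilbert--Schmidt Scale of Kernel Stein Discrepancy Estimation:
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel Stein discrepancy (KSD) measures how far a distribution is from
a target whose score is available. Gogolashvili recently proved that, for a
fixed target, the minimax risk of estimating it from $n$ observations has
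order $\sqrt{\|C_\star\|_{\HS}/n}$, where $C_\star$ is the Stein covariance
operator. We give a short proof under the same assumptions. The lower bound
is reduced to two strict inequalities for a finite family of functions.
These inequalities do not involve $n$ and survive small changes in $L^2$,
so the unboundedness of the Stein feature requires no second construction.
The argument gives the constant $1/4$ for every target and kernel, and it
extends the range of the moment parameter from $A\ge4$ to $A>1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The output of an approximate sampler often has to be judged against a
density that cannot be normalized. Discrepancies built on Stein's method
\cite{stein} make this possible, since they need only the gradient of the
log-density. Gorham and Mackey \cite{gorham} used them to measure sample
quality, and the kernel Stein discrepancy (KSD) is due to Liu et al.\
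\cite{liu} and Chwialkowski et al.\ \cite{chw}. In practice the KSD is
computed from a finite sample, and one would like to know the best accuracy
that any estimator can reach.

The dependence on the sample size is well understood. Tolstikhin et al.\
\cite{tolstikhin} showed that the parametric rate is optimal for the
maximum mean discrepancy with radial kernels. Cribeiro-Ramallo et al.\
\cite{crib1,crib2} proved lower bounds of order $n^{-1/2}$ for the KSD by
Le Cam's two-point method, using bounded perturbations of a density to
handle general domains. Those bounds do not identify how the risk depends
on the spectrum of the Stein kernel.

Gaussian signal detection suggests what that dependence should be.
Building on Ingster \cite{ingster} and Baraud \cite{baraud}, Laurent et
al.\ \cite{laurent} showed that the detection radius for independent
coordinates with variances $\sigma_j^2$ has order
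$(\sum_j\sigma_j^4)^{1/4}$. Their lower bound gives the coordinates random
signs and amplitudes proportional to $\sigma_j^2$, and bounds the second
moment of the likelihood ratio. Blanchard and Fermanian \cite{blanchard}
obtain the same scale when the covariance is unknown, with lower bounds for
Gaussian data. Hagrass et al.\ \cite{hagrass} apply Ingster's method to
KSD tests under $\chi^2$-separation.

The theorem we reprove is due to Gogolashvili
\cite[Theorem~5 and Corollary~6]{gogo}, whose proof is the only one we
know. It states that the minimax risk at a fixed target has order
$\sqrt{\|C_\star\|_{\HS}/n}$ and is attained by the square root of a
U-statistic. The main obstacle in the lower bound is that the
eigenfunctions of the Stein kernel may be unbounded, so that perturbing the
target along them can give a negative density. The proof in \cite{gogo}
therefore has two passes. The first assumes bounded eigenfunctions and
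applies the theorem on two fuzzy hypotheses \cite{tsybakov}. The second
truncates the eigenfunctions at a level tuned to $n$, restores
orthonormality with the inverse square root of a Gram matrix, and bounds
the supremum norms of the new system. It then rebuilds the alternatives and
controls an $o(n^{-1/2})$ error in their embeddings.

\paragraph{Contributions.}
We prove the lower bound in one pass. To a finite family of perturbations
we attach two numbers, a separation $\rho$ and an overlap $\Gamma$, and we
show directly that for bounded perturbations the risk is eventually at
least $\rho\,(1-\Gamma/4)/(2\sqrt n)$. The point is that $\rho$ and
$\Gamma$ are free of $n$, continuous in $L^2$, and defined for arbitrary
families. They can thus be computed for unbounded linear functionals of the
Stein feature, after which \emph{any} nearby bounded family will do. No
orthonormality has to be restored, no truncation level has to be tuned, and
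no remainder has to be tracked. We also give a short proof of the upper
bound, in which one pointwise inequality covers small and large values of
the KSD together.

The ingredients are classical, and the simplification lies in how they are
combined. The random signs and their second-moment calculation are those of
\cite{ingster,laurent,gogo}. Bounding a risk by the affinity of two laws
goes back to Le Cam \cite{lecam}. The density of bounded scores is a
standard device in semiparametric theory \cite[Chapter~25]{vdv}. The upper
bound uses Hoeffding's decomposition \cite{hoeffding}; deviation bounds
with the same two-term form appear in \cite{blanchard}. We prove what we
need of each, and no proof below relies on a result of \cite{gogo}.

\paragraph{Notation.}
Expectation under the target, or under a product of copies of it, is
written $\E_0$. The space $L^2_0$ consists of the mean-zero functions in
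$L^2(P_0)$ and has norm $\|\cdot\|_2$. The symbols
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the feature space
$\mathcal H$, and $(a\otimes b)x=\langle b,x\rangle a$. We write $\Av$ for
the uniform average over a finite set and $t_+$ for $\max(t,0)$.

\paragraph{Organization.}
Section~\ref{sec:setup} fixes the model. Section~\ref{sec:main} states the
upper bound (Theorem~\ref{thm:upper}) and the lower bound
(Theorem~\ref{thm:lower}), and combines them in
Corollary~\ref{cor:optimal}. The two theorems are proved in
Appendices~\ref{app:upper} and~\ref{app:lower}.
Section~\ref{sec:dimension} and Appendix~\ref{app:explicit} add an explicit
sample-size threshold, which the main result does not use.

\section{Setup}\label{sec:setup}

We work in the setting of \cite{gogo}. The target $P_0$ has a positive
$C^1$ density $p_0$ on $\mathcal X\subseteq\mathbb R^d$, and $k$ is a
$C^{1,1}$ positive definite kernel with reproducing kernel Hilbert space
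$\mathcal H_k$. The Stein feature, with values in
$\mathcal H=\mathcal H_k^d$, and the Stein kernel are
\[
  \xi(x)=\nabla\log p_0(x)\,k(x,\cdot)+\nabla_xk(x,\cdot),
  \qquad
  K(x,y)=\langle\xi(x),\xi(y)\rangle .
\]
Our proofs use only that $\xi$ is a measurable map into a separable Hilbert
space and satisfies the standing assumption of \cite{gogo}.

\begin{assumption}\label{ass}
The feature is centered under the target, $\E_0\xi=0$. The moment
$\E_P\|\xi\|^2=\E_PK(X,X)$ is finite for $P=P_0$ and for all sampling laws
$P$ under consideration.
\end{assumption}

The quantity to be estimated and the Stein covariance operator are
\[
  \KSD(P_0,P)=\|\E_P\xi\|,
  \qquad
  C_\star=\E_0[\xi\otimes\xi].
\]
The operator $C_\star$ is positive and has finite trace $\E_0\|\xi\|^2$. We
list its nonzero eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$, with
orthonormal eigenvectors $e_j$, so that
$\|C_\star\|_{\HS}^2=\tr(C_\star^2)=\sum_j\lambda_j^2$.

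Since $\langle a,b\rangle^2=\langle a\otimes a,b\otimes b\rangle_{\HS}$,
independent copies $Z,Z'$ of a square-integrable random element of
$\mathcal H$ satisfy
\begin{equation}\label{eq:hs}
  \E\langle Z,Z'\rangle^2=\|\E[Z\otimes Z]\|_{\HS}^2 .
\end{equation}
In particular, the moment $V_P=\E_{P\otimes P}K(X,Y)^2$ equals
$\|C_\star\|_{\HS}^2$ when $P=P_0$. For $A\ge1$, the class of \cite{gogo}
and its minimax risk are
\[
  \mathcal P(A)=\bigl\{P:\ V_P\le A\,\|C_\star\|_{\HS}^2\bigr\},
  \qquad
  R_n(A)=\inf_{\widehat T}\sup_{P\in\mathcal P(A)}
  \E_P\bigl|\widehat T-\KSD(P_0,P)\bigr| .
\]
Here $\widehat T$ ranges over measurable functions of an i.i.d.\ sample
$X_1,\dots,X_n$ from $P$. The estimator that attains the optimal scale is
\[
  \widehat{\KSD}_U=\sqrt{(U_n)_+},
  \qquad
  U_n=\binom n2^{-1}\sum_{i<j}K(X_i,X_j).
\]

\section{Main Results}\label{sec:main}

Assumption~\ref{ass} is in force from now on. We treat the estimator first
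and then turn to the bound that holds for all estimators.

\subsection{Upper bound}

\begin{theorem}[U-statistic upper bound]\label{thm:upper}
For every sampling law $P$ and every $n\ge2$,
\[
  \E_P\bigl|\widehat{\KSD}_U-\KSD(P_0,P)\bigr|
  \le(2+\sqrt2)\,\frac{V_P^{1/4}}{\sqrt n}.
\]
\end{theorem}

Appendix~\ref{app:upper} contains the proof. The linear part of the error
of $U_n$ carries a factor $\KSD(P_0,P)$, and taking the square root removes
that factor. This is why the size of the KSD plays no role in the bound.

\subsection{Lower bound}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $C_\star\ne0$ and $A>1$. Then, for all sufficiently large $n$,
\[
  R_n(A)\ge\frac14\sqrt{\frac{\|C_\star\|_{\HS}}{n}} .
\]
\end{theorem}

This contains \cite[Theorem~5]{gogo}, which assumes $A\ge4$. As there, the
threshold for $n$ may depend on the target and the kernel. It is essential
that the constant does not, since otherwise the statement would carry no
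information about the spectrum.

The proof, in Appendix~\ref{app:lower}, considers densities
$1+h_v/\sqrt n$ with respect to $P_0$, where $h=(h_v)_{v\in I}$ is a finite
nonempty family in $L^2_0$. Apart from boundedness, it uses the family only
through
\begin{equation}\label{eq:rhogamma}
  \rho(h)=\min_{v\in I}\bigl\|\E_0[h_v\xi]\bigr\|,
  \qquad
  \Gamma(h)=\Av_{v,w\in I}\exp\bigl(\E_0[h_vh_w]\bigr).
\end{equation}
The first number measures how far the perturbations move the KSD. The
second limits how well their mixture can be told apart from the target.

\subsection{Minimax optimality}

\begin{corollary}[Minimax optimality]\label{cor:optimal}
Let $C_\star\ne0$ and $A>1$. For all sufficiently large $n$,
\[
  \frac14\sqrt{\frac{\|C_\star\|_{\HS}}{n}}
  \le R_n(A)
  \le\sup_{P\in\mathcal P(A)}
     \E_P\bigl|\widehat{\KSD}_U-\KSD(P_0,P)\bigr|
  \le(2+\sqrt2)A^{1/4}\sqrt{\frac{\|C_\star\|_{\HS}}{n}} .
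\]
\end{corollary}

\begin{proof}
The first inequality is Theorem~\ref{thm:lower}, and the second holds by
definition. The third is Theorem~\ref{thm:upper} with
$V_P\le A\|C_\star\|_{\HS}^2$.
\end{proof}

This recovers \cite[Corollary~6]{gogo}. That paper also compares the
minimax scale with the risk of the plug-in estimator. The plug-in risk is
found by a separate moment calculation, which we do not revisit.

\subsection{Dimension dependence of the sample-size threshold}
\label{sec:dimension}

The threshold for $n$ is left unspecified in Theorem~\ref{thm:lower} and in
\cite{gogo}. With one more moment, our argument makes it explicit. Put
\[
  r_{\mathrm{eff}}=\frac{\tr(C_\star)^2}{\|C_\star\|_{\HS}^2},
  \qquad
  \kappa=\frac{\E_0K(X,X)^2}{\tr(C_\star)^2}.
\]

\begin{proposition}[Explicit threshold]\label{prop:explicit}
Let $C_\star\ne0$, $\kappa<\infty$ and $A\ge4$. If
$n\ge12000\,\kappa\,r_{\mathrm{eff}}^{3/2}$, then
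$R_n(A)\ge\frac18\sqrt{\|C_\star\|_{\HS}/n}$.
\end{proposition}

The proof is in Appendix~\ref{app:explicit}. We do not claim that this
threshold is sharp.

\begin{remark}[Gaussian target]
For $P_0=N(0,I_d)$ and $k(x,y)=e^{-\gamma|x-y|^2}$ one has
$K(x,x)=|x|^2+2\gamma d$, and so $\kappa=1+2/((1+2\gamma)^2d)\le3$. For
$\gamma=\alpha/d$ with $\alpha>0$ fixed, the effective rank has order $d$
\cite[Section~3.4]{gogo}. The Hilbert--Schmidt scale is then minimax once
$n$ exceeds a multiple of $d^{3/2}$ that depends only on $\alpha$.
\end{remark}

\section{Conclusion}

The Hilbert--Schmidt lower bound follows from two strict inequalities for
the functionals in \eqref{eq:rhogamma}. The eigenbasis of $C_\star$ serves
only to verify them. Because the sample size enters after they have been
verified, the alternatives need not inherit any of the spectral structure,
and an unbounded Stein feature costs only the density of bounded functions
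in $L^2$. Our argument does not determine the exact asymptotic constant or
the smallest sample size at which this scale takes effect.

\begin{thebibliography}{99}

\bibitem{stein}
C.~Stein. A bound for the error in the normal approximation to the
distribution of a sum of dependent random variables. In \emph{Proc.\ Sixth
Berkeley Symp.\ Math.\ Statist.\ Probab.}, vol.~2, 583--602, 1972.

\bibitem{gorham}
J.~Gorham and L.~Mackey. Measuring sample quality with Stein's method. In
\emph{NeurIPS}, 2015.

\bibitem{liu}
Q.~Liu, J.~D. Lee, and M.~I. Jordan. A kernelized Stein discrepancy for
goodness-of-fit tests. In \emph{ICML}, 276--284, 2016.

\bibitem{chw}
K.~Chwialkowski, H.~Strathmann, and A.~Gretton. A kernel test of goodness
of fit. In \emph{ICML}, 2606--2615, 2016.

\bibitem{tolstikhin}
I.~Tolstikhin, B.~K. Sriperumbudur, and B.~Sch\"olkopf. Minimax estimation
of maximum mean discrepancy with radial kernels. In \emph{NeurIPS},
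1930--1938, 2016.

\bibitem{crib1}
J.~Cribeiro-Ramallo, A.~Aich, F.~Kalinke, A.~B. Aich, and Z.~Szab\'o. The
minimax lower bound of kernel Stein discrepancy estimation. In
\emph{AISTATS}, 2026. arXiv:2510.15058.

\bibitem{crib2}
J.~Cribeiro-Ramallo, F.~Kalinke, and Z.~Szab\'o. Minimax lower bounds of
kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235, 2026.

\bibitem{ingster}
Yu.~I. Ingster. Asymptotically minimax hypothesis testing for nonparametric
alternatives I--III. \emph{Mathematical Methods of Statistics}, 2, 1993.

\bibitem{baraud}
Y.~Baraud. Non-asymptotic minimax rates of testing in signal detection.
\emph{Bernoulli}, 8(5):577--606, 2002.

\bibitem{laurent}
B.~Laurent, J.-M. Loubes, and C.~Marteau. Non asymptotic minimax rates of
testing in signal detection with heterogeneous variances. \emph{Electronic
Journal of Statistics}, 6:91--122, 2012.

\bibitem{blanchard}
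G.~Blanchard and J.-B. Fermanian. Nonasymptotic one- and two-sample tests
in high dimension with unknown covariance structure. arXiv:2109.01730,
2021.

\bibitem{hagrass}
O.~Hagrass, B.~Sriperumbudur, and K.~Balasubramanian. Minimax optimal
goodness-of-fit testing with kernel Stein discrepancy. \emph{Bernoulli},
32(1):299--324, 2026.

\bibitem{gogo}
D.~Gogolashvili. Minimax estimation of kernel Stein discrepancy: Trace
versus Hilbert--Schmidt scales. arXiv:2607.03367, 2026.

\bibitem{tsybakov}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer,
2009.

\bibitem{lecam}
L.~Le~Cam. Convergence of estimates under dimensionality restrictions.
\emph{The Annals of Statistics}, 1(1):38--53, 1973.

\bibitem{vdv}
A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University
Press, 1998.

\bibitem{hoeffding}
W.~Hoeffding. A class of statistics with asymptotically normal
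distribution. \emph{The Annals of Mathematical Statistics},
19(3):293--325, 1948.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $\theta=\KSD(P_0,P)$ and write $\mu=\E_P\xi=\theta u$ with
$\|u\|\le1$. Substituting $\xi(X_i)=\mu+Z_i$ in $U_n$ gives
\[
  U_n=\theta(\theta+B)+D,
  \qquad
  B=\frac2n\sum_{i}\langle u,Z_i\rangle,
  \qquad
  D=\binom n2^{-1}\sum_{i<j}\langle Z_i,Z_j\rangle .
\]
The geometric mean of $\theta$ and $(\theta+B)_+$ lies between these two
numbers, so it is within $|B|$ of $\theta$. Since also
$|\sqrt{s_+}-\sqrt{t_+}|\le\sqrt{|s-t|}$ for real $s,t$, we get
\begin{equation}\label{eq:pointwise}
  \bigl|\widehat{\KSD}_U-\theta\bigr|\le|B|+\sqrt{|D|}.
\end{equation}
Let $\Sigma=\E_P[Z_1\otimes Z_1]$. By \eqref{eq:hs},
\[
  V_P=\|\Sigma+\mu\otimes\mu\|_{\HS}^2
  =\|\Sigma\|_{\HS}^2+2\langle\Sigma\mu,\mu\rangle+\theta^4
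  \ge\|\Sigma\|_{\HS}^2 .
\]
The $Z_i$ are independent and centered, so distinct summands of $B$ are
orthogonal in $L^2$, and so are distinct summands of $D$. Using
\eqref{eq:hs} again,
\[
  \E_PB^2=\frac{4\langle\Sigma u,u\rangle}{n}\le\frac{4V_P^{1/2}}{n},
  \qquad
  \E_PD^2=\binom n2^{-1}\|\Sigma\|_{\HS}^2\le\frac{4V_P}{n^2}.
\]
By \eqref{eq:pointwise} and Jensen's inequality, the risk is at most
$(\E_PB^2)^{1/2}+(\E_PD^2)^{1/4}\le(2+\sqrt2)V_P^{1/4}/\sqrt n$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Recall the functionals $\rho$ and $\Gamma$ from \eqref{eq:rhogamma}.

\begin{lemma}\label{lem:mixture}
If a finite family $h=(h_v)_{v\in I}$ in $L^2_0$ satisfies
$0\le1+h_v/\sqrt n\le\sqrt A$ for all $v$, then
\[
  R_n(A)\ge\frac{\rho(h)}{2\sqrt n}\Bigl(1-\frac{\Gamma(h)}4\Bigr).
\]
\end{lemma}

\begin{proof}
Let $Q_v$ be the law with density $1+h_v/\sqrt n$ with respect to $P_0$.
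This density is at most $\sqrt A$, so $Q_v$ satisfies Assumption~\ref{ass}
and, like $P_0$, belongs to $\mathcal P(A)$. Since $\E_0\xi=0$, we have
$\KSD(P_0,Q_v)=\|\E_0[h_v\xi]\|/\sqrt n\ge r$, where $r=\rho(h)/\sqrt n$.

The mixture $\Av_vQ_v^{\otimes n}$ has likelihood ratio
$L=\Av_v\prod_{i=1}^n(1+h_v(X_i)/\sqrt n)$ with respect to
$P_0^{\otimes n}$. It satisfies $\E_0L=1$ and, by independence,
\[
  \E_0L^2=\Av_{v,w}\Bigl(1+\frac{\E_0[h_vh_w]}{n}\Bigr)^n\le\Gamma(h).
\]
Here each base is nonnegative, being the integral of a product of two
densities.

An estimator $\widehat T$ has loss $|\widehat T|$ under $P_0$ and loss at
least $(r-|\widehat T|)_+$ under each $Q_v$. Add its risk under $P_0$ to
its average risk under the $Q_v$. Twice its maximal risk is then at least
\[
  \E_0\bigl[\,|\widehat T|+L\,(r-|\widehat T|)_+\bigr]
  \ge r\,\E_0\min(1,L)
  \ge r\,\E_0\bigl[L-L^2/4\bigr]
  \ge r\bigl(1-\Gamma(h)/4\bigr),
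\]
where the middle step uses $L-L^2/4=1-(1-L/2)^2\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\sigma=\|C_\star\|_{\HS}$ and fix $m$ with
$(\sum_{j\le m}\lambda_j^2)^{1/2}>\frac67\sigma$. Take
\begin{equation}\label{eq:family}
  I=\{\pm e_1\pm\dots\pm e_m\},
  \qquad
  h_v=\langle v,\xi\rangle/\sqrt\sigma\in L^2_0 .
\end{equation}
By the definition of $C_\star$, we have
$\E_0[h_v\xi]=C_\star v/\sqrt\sigma$ and
$\E_0[h_vh_w]=\langle C_\star v,w\rangle/\sigma$. For independent uniform
$v,w\in I$, the sum $\langle C_\star v,w\rangle=\sum_{j\le m}\pm\lambda_j$
has independent uniform signs. As $\cosh t\le e^{t^2/2}$, it follows that
\begin{equation}\label{eq:strict}
  \rho(h)=\Bigl(\frac1\sigma\sum_{j\le m}\lambda_j^2\Bigr)^{1/2}
  >\frac67\sqrt\sigma,
  \qquad
  \Gamma(h)=\prod_{j\le m}\cosh\frac{\lambda_j}{\sigma}
  \le e^{1/2}<\frac53 .
\end{equation}

By Cauchy--Schwarz and $\E_0\|\xi\|^2<\infty$, both $\rho$ and $\Gamma$ are
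continuous on the finite product $(L^2_0)^I$. Bounded functions are dense
in $L^2_0$: truncate, then subtract the mean. Hence some family
$g=(g_v)_{v\in I}$ of \emph{bounded} functions in $L^2_0$ also has
$\rho(g)>\frac67\sqrt\sigma$ and $\Gamma(g)<\frac53$.

This family does not depend on $n$. Since $A>1$, Lemma~\ref{lem:mixture}
applies to it for all large $n$ and gives
\[
  R_n(A)\ge\frac12\cdot\frac67\cdot\frac7{12}\sqrt{\frac\sigma n}
  =\frac14\sqrt{\frac\sigma n}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:explicit}}\label{app:explicit}

Keep the family \eqref{eq:family} and put
$\tau=\tr(C_\star)/\sigma=r_{\mathrm{eff}}^{1/2}$, so that
$\|h_v\|_2^2\le\tau$. Independent uniform signs satisfy
$\E(\sum_j\pm a_j)^4\le3(\sum_ja_j^2)^2$. With
$a_j=\langle e_j,\xi(x)\rangle/\sqrt\sigma$ this yields
\[
  \Av_{v\in I}\E_0h_v^4\le3\,\E_0\|\xi\|^4/\sigma^2=3\kappa\tau^2 .
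\]
By Markov's inequality, $J=\{v\in I:\E_0h_v^4\le30\kappa\tau^2\}$ has at
least $\frac9{10}|I|$ elements.

For $v\in J$, let $g_v$ be $h_v\mathbf 1\{|h_v|\le\sqrt n/2\}$ minus its
mean. Then $|g_v|\le\sqrt n$, so Lemma~\ref{lem:mixture} applies to
$g=(g_v)_{v\in J}$ when $A\ge4$. Centering does not increase the $L^2$
norm. Therefore $\|g_v\|_2^2\le\tau$ and, since $n\ge12000\,\kappa\tau^3$,
\[
  \|g_v-h_v\|_2^2
  \le\E_0\bigl[h_v^2\,\mathbf 1\{|h_v|>\sqrt n/2\}\bigr]
  \le\frac{4\,\E_0h_v^4}{n}
  \le\frac1{100\,\tau}.
\]
For $v,w\in J$, Cauchy--Schwarz and $\E_0\|\xi\|^2=\tau\sigma$ now give
\[
  \bigl\|\E_0[(g_v-h_v)\xi]\bigr\|\le\frac{\sqrt\sigma}{10},
  \qquad
  \bigl|\E_0[g_vg_w]-\E_0[h_vh_w]\bigr|\le\frac15 .
\]
Combining these bounds with \eqref{eq:strict}, we obtain
\[
  \rho(g)\ge\Bigl(\frac67-\frac1{10}\Bigr)\sqrt\sigma>\frac34\sqrt\sigma,
  \qquad
  \Gamma(g)\le\frac{|I|^2}{|J|^2}\,e^{1/5}\,\Gamma(h)
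  \le\frac{100}{81}\,e^{7/10}<\frac52 .
\]
Lemma~\ref{lem:mixture} gives
$R_n(A)\ge\frac12\cdot\frac34\cdot\frac38\sqrt{\sigma/n}
\ge\frac18\sqrt{\sigma/n}$.\qed

\end{document}
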